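\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\slow}{\underline{\sigma}}
\newcommand{\Mhat}{\widehat M}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\sd}{\operatorname{sd}}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\title{A Direct Proof of the Finite-Probe Total-Variation Certificate\\
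for Drifting Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Andersson and Mol\'en showed that noisy values of a drift field at finitely
many probes give an upper confidence bound on the total variation (TV) between
two laws that lie near a finite span. We give a shorter, self-contained proof
of this certificate. The TV distance is itself the drift of an antisymmetric
interaction, so the identity that produces the observation equation also
converts its solution to TV. The proof then consists of three short estimates.
It needs no bound on the coefficient gap, no normal form for skew matrices,
and no singular-value perturbation theorem. It also uses each error in one
direction only. As a result, scalar concentration suffices for the held-out
drift, with no union bound over coordinates, and the radius for a Monte Carlo
operator with independent columns does not grow with the number of columns.
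The certificate is recovered under its original hypotheses, with a bound that
is never larger.
\end{abstract}

\section{Introduction}\label{sec:intro}

A drifting model moves generated samples along a vector field that depends on
the target density $p$ and the model density $q$, and that vanishes when
$p=q$ \citep{deng}. \citet{am} asked how far apart $p$ and $q$ can be when
this field is measured, with noise, at finitely many probes. If the two
densities are approximated in a finite basis with coefficient vectors $a$ and
$b$, then the vector $v$ of field values satisfies
\[
  v=Mc+R,\qquad c=a\wedge b,
\]
where $M$ is an observation matrix and $R$ is due to approximation error.

Their main result has two forms. The master inequality (their Theorem~5.1) is
\begin{equation}\label{eq:master}
  \norm{c}\le\frac{\norm{\hat v}+\varepsilon_V+\norm{R}}{\slow-\varepsilon_M}
  \qquad\text{whenever }\varepsilon_M<\slow\le\smin(\Mhat),
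\end{equation}
for any estimates $\hat v$ and $\Mhat$ such that
\begin{equation}\label{eq:uniform}
  \norm{\hat v-v}\le\varepsilon_V,
  \qquad
  \norm{\Mhat-M}_{\mathrm{op}}\le\varepsilon_M.
\end{equation}
The distributional form (their Corollaries~5.12 and~5.13) is an upper
confidence bound on $\TV(p,q)$. We prove both forms from the definitions. The
argument is simpler than the original in three places.

\begin{enumerate}
\item \textbf{One identity for the drift and for total variation.}
The original proof goes from $c$ to the coefficient gap $a-b$, by computing
the operator norm of $ab^\top-ba^\top$, and from there to TV. We omit this
passage. With $\psi=\operatorname{sign}(p-q)$, the antisymmetric interaction
$(\psi(y)-\psi(z))/2$ has drift exactly $\TV(p,q)$. Inside the span, TV is
therefore an inner product with $c$, and Cauchy--Schwarz gives the required
constant.

\item \textbf{Errors along a single vector.}
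We compare $\Mhat$ with $M$ only at the vector $c$, so $\smin(M)$ and Weyl's
inequality do not appear. We bound $R$ by replacing one density at a time,
which leaves two terms instead of three.

\item \textbf{Scalar calibration of the drift.}
We use only $\norm v\le\norm{\hat v}+\varepsilon_V$. This follows from a
one-sided bound for one real sample mean, whereas the original calibration
controls the whole vector $\hat v-v$.
\end{enumerate}

The original derivation of \eqref{eq:master} alone is already brief, and ours
shortens it only by skipping Weyl's inequality. Most of the saving lies in
getting from \eqref{eq:master} to a calibrated statement about distributions.
Sections~\ref{sec:identity} and~\ref{sec:certification} contain the whole proof
of the main result, in which the error radii are inputs.
Section~\ref{sec:calibration} supplies such radii.

\section{Related Work}\label{sec:related}

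\paragraph{Drifting fields and finite probes.}
The finite-basis expansion of the drift is due to
\citet[Appendix~C.1]{deng}. The certificate, its error model, and the constant
$\beta_\phi$ below are due to \citet{am}, whose proof is the only earlier one
we know. Table~\ref{tab:comparison} compares the two arguments. \citet{lee}
treat the different problem of identifying a law from the entire field.

\begin{table}[t]
\centering
\small
\begin{tabular}{@{}L{2.3cm}L{7.2cm}L{5.4cm}@{}}
\toprule
Step & \citet{am} & This paper\\
\midrule
Inversion
& Bound $\norm{Mc}$, then bound $\smin(M)$ by Weyl's inequality (Theorem~5.1)
& Triangle inequality for $\Mhat c$\\[2pt]
Conversion to TV
& Orthogonal splitting of $a$, block form and operator norm of a skew matrix,
  Lagrange's identity, coefficient gap, passage to $L^1$ (Lemma~4.3,
  Corollary~4.4)
& The identity behind the observation equation, then Cauchy--Schwarz\\[2pt]
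Residual
& Three terms (Proposition~A.1)
& Two terms\\[2pt]
Drift radii
& Two coordinate union bounds and one vector deviation bound (Lemma~5.3)
& One projection to a scalar mean\\
\bottomrule
\end{tabular}
\caption{The two proofs. Both start from the observation equation and finish
with a union bound over three error events.}
\label{tab:comparison}
\end{table}

\paragraph{Equivalence testing and estimated operators.}
That a one-sided test can establish closeness with no multiplicity correction
is the intersection--union principle of bioequivalence testing
\citep{bergerhsu}; see \citet{munk} for convex equivalence regions and
\citet{liu} for kernel discrepancies. Lemma~\ref{lem:drift} is an instance of
this idea. Dimension-free empirical Bernstein bounds for the full vector error
are also known \citep{martinez}, but are not needed here. Evaluating an
estimated linear relation only at the true parameter is the idea of
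\citet{andersonrubin}.

\paragraph{Elementary tools.}
The two specializations in \eqref{eq:binet} are the classical Binet--Cauchy and
Lagrange identities; \citet{am} also use the latter. Testing against
$\operatorname{sign}(p-q)$ and telescoping a product density are standard as
well. What is new is their use to shorten the proof of this certificate.

\section{Preliminaries}\label{sec:prelim}

We write $\norm\cdot$ for the Euclidean norm and $\norm\cdot_1$ for the
$L^1$ norm. Set $\smin(A)=\inf_{\norm u=1}\norm{Au}$ and
$\TV(p,q)=\frac12\norm{p-q}_1$. For $u,w\in\R^m$, the vector
$u\wedge w\in\R^r$, $r=\binom m2$, has entries $u_iw_j-u_jw_i$ for $i<j$.

\subsection{Sampled drift}

Let $p,q$ be probability densities on $\R^d$. Given an interaction
$K(x,y,z)\in\R^d$ and probes $x_1,\dots,x_N$, let $K_X(y,z)\in\R^D$, $D=dN$,
stack the vectors $K(x_\ell,y,z)$. Define
\[
  V(f,g):=\iint K_X(y,z)f(y)g(z)\,dy\,dz,
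  \qquad v:=V(p,q).
\]

\subsection{Finite-basis approximation}

Fix Borel functions $\phi_1,\dots,\phi_m$, $m\ge2$, and $a,b\in\R^m$. Put
\[
  p_m=\sum_i a_i\phi_i,\qquad q_m=\sum_i b_i\phi_i,\qquad
  r_p=p-p_m,\qquad r_q=q-q_m.
\]
Let $M\in\R^{D\times r}$ have columns $V(\phi_i,\phi_j)$ for $i<j$, and set
\[
  c:=a\wedge b,\qquad R:=v-Mc.
\]
\citet{am} denote $v,M,c,R$ by $\operatorname{vec}(V_X),M_m,c_m,R_m$. The
following assumptions are all among those of their held-out certificate.
\begin{itemize}
\item[(H1)] $K_X$ is Borel, $K_X(y,z)=-K_X(z,y)$, and the integrals $V(p,q)$
  and $V(\phi_i,\phi_j)$ converge absolutely.
\item[(H2)] Each $\phi_i$ is integrable, and $p_m,q_m$ are probability
  densities.
\item[(H3)] $\norm{K_X(y,z)}\le B_X$ for all $y,z$.
\end{itemize}
The functions $\phi_i$ and the coefficients may have either sign. Under (H2),
define
\[
  \eta_i:=\int\phi_i,
  \qquad
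  \beta_\phi:=\tfrac12\norm\eta\Big(\sum_i\norm{\phi_i}_1^2\Big)^{1/2}.
\]
If every $\phi_i$ is a probability density, then $\beta_\phi=m/2$.

\section{The Antisymmetric Observation Identity}\label{sec:identity}

Let $S_{ij}=-S_{ji}$ be scalars or vectors. The diagonal terms vanish, and
pairing $(i,j)$ with $(j,i)$ gives, for all $u,w\in\R^m$,
\begin{equation}\label{eq:pair}
  \sum_{i,j}u_iw_jS_{ij}=\sum_{i<j}(u\wedge w)_{ij}S_{ij}.
\end{equation}
Under (H1), exchanging $y$ and $z$ shows that $S_{ij}=V(\phi_i,\phi_j)$ is
antisymmetric. Taking $(u,w)=(a,b)$ gives the observation equation
\begin{equation}\label{eq:obs}
  V(p_m,q_m)=Mc.
\end{equation}

\section{Total-Variation Certification}\label{sec:certification}

\subsection{Deterministic certificate}

Let $\hat v\in\R^D$ and $\Mhat\in\R^{D\times r}$ be arbitrary estimates, let
$\varepsilon_V,\varepsilon_M\ge0$ and $\slow\in\R$, and put
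$\Delta:=\slow-\varepsilon_M$. In place of \eqref{eq:uniform} we use the weaker
conditions
\begin{gather}
  \norm v\le\norm{\hat v}+\varepsilon_V,\label{eq:EV}\\
  \norm{(\Mhat-M)c}\le\varepsilon_M\norm c
  \quad\text{and}\quad \slow\le\smin(\Mhat).\label{eq:EM}
\end{gather}

\begin{theorem}[Finite-probe certificate]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] If $v=Mc+R$, conditions \eqref{eq:EV} and \eqref{eq:EM} hold, and
$\Delta>0$, then
\[
  \norm c\le\frac{\norm{\hat v}+\varepsilon_V+\norm R}{\Delta}.
\]
\item[(b)] Under \textup{(H2)},
$\ \TV(p,q)\le\frac12(\norm{r_p}_1+\norm{r_q}_1)+\beta_\phi\norm c$.
\item[(c)] Under \textup{(H1)--(H3)},
$\ \norm R\le B_X(\norm{r_p}_1+\norm{r_q}_1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Rearrange
\[
  \slow\norm c\le\norm{\Mhat c}=\norm{v-R+(\Mhat-M)c}
  \le\norm{\hat v}+\varepsilon_V+\norm R+\varepsilon_M\norm c.
\]

(b) Let $\psi=\operatorname{sign}(p-q)$ and $h_i=\int\psi\phi_i$. Then
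$\abs{h_i}\le\norm{\phi_i}_1$, so $\norm h\norm\eta\le2\beta_\phi$. Apply
\eqref{eq:pair} to $S_{ij}=h_i\eta_j-h_j\eta_i$, with $(u,w)=(a,b)$ and with
$(u,w)=(h,\eta)$. Since $\ip a\eta=\ip b\eta=1$, this gives
\begin{equation}\label{eq:binet}
  \ip{a-b}{h}=\ip{c}{h\wedge\eta},
  \qquad
  \norm h^2\norm\eta^2-\ip h\eta^2=\norm{h\wedge\eta}^2.
\end{equation}
Thus $\norm{h\wedge\eta}\le2\beta_\phi$, and by Cauchy--Schwarz
\[
  2\,\TV(p,q)=\int\psi\,(p-q)=\ip{c}{h\wedge\eta}+\int\psi\,(r_p-r_q)
  \le2\beta_\phi\norm c+\norm{r_p}_1+\norm{r_q}_1.
\]

(c) By \eqref{eq:obs} and bilinearity,
\[
  R=V(p,q)-V(p_m,q_m)=V(r_p,q)+V(p_m,r_q).
\]
Now use $\norm{V(f,g)}\le B_X\norm f_1\norm g_1$ and
$\norm q_1=\norm{p_m}_1=1$.
\end{proof}

\subsection{Held-out certificate}

Let $\mathcal F_0$ be a $\sigma$-field that determines $p$, $q$, the basis,
the interaction, and the probes. The estimates, approximants, and radii may be
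random. Given residual radii $\rho_p,\rho_q\ge0$, define
\begin{equation}\label{eq:U}
  U:=\min\left\{1,\ \frac{\rho_p+\rho_q}{2}
     +\beta_\phi\,
      \frac{\norm{\hat v}+\varepsilon_V+B_X(\rho_p+\rho_q)}{\Delta}\right\}
\end{equation}
if $\Delta>0$. Otherwise the audit abstains and $U:=1$.

\begin{corollary}[Coverage and equivalence test]\label{cor:heldout}
Assume \textup{(H1)--(H3)}. Suppose that, given $\mathcal F_0$, the events
\eqref{eq:EV}, \eqref{eq:EM}, and
$\{\norm{r_p}_1\le\rho_p,\ \norm{r_q}_1\le\rho_q\}$ fail with probabilities at
most $\delta_V$, $\delta_M$, and $\delta_R$, respectively. Then, almost surely,
\[
  \PP\{\TV(p,q)\le U\mid\mathcal F_0\}\ge1-\delta_V-\delta_M-\delta_R.
\]
In particular, the test that rejects $H_0:\TV(p,q)\ge\epsilon$ when
$U<\epsilon$ has level $\delta_V+\delta_M+\delta_R$.
\end{corollary}

\begin{proof}
By a union bound, all three events hold with at least the stated probability.
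When they do and $\Delta>0$, substitute part (c) of Theorem~\ref{thm:main} into
part (a), and the result into part (b). Together with $\TV(p,q)\le1$, which
also settles the case $\Delta\le0$, this gives $\TV(p,q)\le U$. A false
rejection requires $U<\TV(p,q)$.
\end{proof}

\begin{remark}[Recovery of the original statements]
The bounds \eqref{eq:uniform}, with $\slow\le\smin(\Mhat)$, imply
\eqref{eq:EV} and \eqref{eq:EM}. So Theorem~\ref{thm:main}(a) with
$\slow=\smin(\Mhat)$ gives Theorem~5.1 of \citet{am}. Adding part (b) gives
their Corollary~5.12. Neither step requires a bounded interaction. Their
held-out bound $U_{\mathrm{TV}}$ is \eqref{eq:U} with
$B_X(\rho_p+\rho_q+\rho_p\rho_q)$ in place of $B_X(\rho_p+\rho_q)$. Hence
$U\le U_{\mathrm{TV}}$, and Corollary~\ref{cor:heldout} implies their
Corollaries~5.13 and~5.14.
\end{remark}

\begin{remark}[The best constant for density bases]
Suppose each $\phi_i$ is a probability density. Then $h\in[-1,1]^m$ and
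$\norm{h\wedge\eta}^2=\sum_{i<j}(h_i-h_j)^2$. This convex function of $h$ is
largest at a vertex of the cube. At a vertex with $k$ positive entries it
equals $4k(m-k)$. The same proof therefore allows
$\sqrt{\lfloor m^2/4\rfloor}$ in place of $\beta_\phi=m/2$. No smaller constant
works for all density bases. Indeed, take $\phi_i$ with disjoint supports, let
$p$ be the uniform mixture of $k=\lfloor m/2\rfloor$ of them, and let $q$ be
the uniform mixture of the rest. Then $\TV(p,q)=1$ and
$\norm c^2=1/(k(m-k))$.
\end{remark}

\section{Calibration Along One Direction}\label{sec:calibration}

We now give radii for \eqref{eq:EV} and \eqref{eq:EM}. Throughout this section
$\delta\in(0,1)$, and probabilities are conditional on $\mathcal F_0$.

\subsection{Held-out drift radii}

We quote the two scalar inequalities that \citet{am} also use. Let
$Z_1,\dots,Z_n$ be i.i.d.\ in $[-L,L]$, with sample mean $\bar Z$. For $n\ge2$
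put $\sd(Z)=\big(\sum_t(Z_t-\bar Z)^2/(n-1)\big)^{1/2}$. Each of the following
holds with probability at least $1-\delta$, the second for $n\ge2$:
\begin{align}
  \E Z_1-\bar Z&\le L\sqrt{\frac{2\log(1/\delta)}{n}},\label{eq:hoeffding}\\
  \E Z_1-\bar Z&\le\sd(Z)\sqrt{\frac{2\log(2/\delta)}{n}}
     +\frac{14L\log(2/\delta)}{3(n-1)}.\label{eq:bernstein}
\end{align}
These are the inequalities of \citet{hoeffding} and
\citet[Theorem~4]{maurer}, rescaled from $[0,1]$.

In the audit, $\hat v$ is the average of $\Xi_t=K_X(Y_t^+,Y_t^-)$ over fresh
i.i.d.\ pairs with law $p\otimes q$.

\begin{lemma}[Drift radii from one scalar mean]\label{lem:drift}
Let $\Xi_1,\dots,\Xi_n$ be i.i.d.\ in $\R^D$, with expectation $v$ and sample
mean $\hat v$. In each of the following cases, \eqref{eq:EV} holds with
probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] $\norm{\Xi_t}\le B$ almost surely, and
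$\varepsilon_V=B\sqrt{2\log(1/\delta)/n}$.
\item[(b)] $\Xi_t\in[-B_\infty,B_\infty]^D$ almost surely, $n\ge2$, and
$\varepsilon_V=(\sum_ke_k^2)^{1/2}$, where
\[
  e_k=\sd_k\sqrt{\frac{2\log(2/\delta)}{n}}
      +\frac{14B_\infty\log(2/\delta)}{3(n-1)}
\]
and $\sd_k$ is the sample standard deviation of the $k$th coordinate.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a nonrandom unit vector $u$ with $\ip uv=\norm v$, and let
$Z_t=\ip u{\Xi_t}$. Then
\[
  \norm v-\norm{\hat v}\le\ip u{v-\hat v}=\E Z_1-\bar Z.
\]
For (a), apply \eqref{eq:hoeffding} with $L=B$. For (b), apply
\eqref{eq:bernstein} with $L=B_\infty\sum_k\abs{u_k}$. Since $\sd$ is a
seminorm on $\R^n$, we have $\sd(Z)\le\sum_k\abs{u_k}\sd_k$. The right side of
\eqref{eq:bernstein} is thus at most $\sum_k\abs{u_k}e_k\le\varepsilon_V$.
\end{proof}

The unknown direction $u$ occurs only in the proof. Part (a) improves the
bounded-vector radius $B(1+\sqrt{2\log(1/\delta)})/\sqrt n$ of
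\citet[Lemma~5.3]{am}. With $B=\sqrt D\,B_\infty$ it also improves their
coordinate radius $B_\infty\sqrt{2D\log(2D/\delta)/n}$. Part (b) is their
empirical-Bernstein radius with $\log(2/\delta)$ in place of
$\log(4D/\delta)$. The certificate with any of their three radii therefore
follows.

\subsection{Monte Carlo operator radius}

Suppose the $\phi_i$ are probability densities. Estimate column $\alpha=(i,j)$
of $M$ by the average of $s_\alpha$ values $W_{\alpha t}$ of $K_X$ at i.i.d.\
draws from $\phi_i\otimes\phi_j$. Assume $\norm{W_{\alpha t}}\le B_\alpha$
almost surely.

\begin{proposition}[Operator error at a fixed vector]\label{prop:operator}
If all draws are independent and $w\in\R^r$ is fixed, then with probability at
least $1-\delta$,
\[
  \norm{(\Mhat-M)w}\le\kappa\big(1+\sqrt{2\log(1/\delta)}\big),
  \qquad
  \kappa^2:=\sum_\alpha\frac{w_\alpha^2B_\alpha^2}{s_\alpha}.
\]
In particular, if $c$ is fixed before the draws and $\slow\le\smin(\Mhat)$,
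then \eqref{eq:EM} holds with probability at least $1-\delta$ for
\begin{equation}\label{eq:epsM}
  \varepsilon_M=\big(1+\sqrt{2\log(1/\delta)}\big)
     \max_\alpha\frac{B_\alpha}{\sqrt{s_\alpha}}.
\end{equation}
\end{proposition}

Appendix~\ref{app:operator} contains the proof. It is the standard
bounded-difference argument, which \citet[Proposition~5.5]{am} apply to each of
the $r$ columns and which we apply once. When $B_\alpha$ and $s_\alpha$ do not
depend on $\alpha$, their radius is at least $\sqrt r$ times \eqref{eq:epsM}.

\section{Limitations and Discussion}\label{sec:discussion}

The certificate bounds one number from one side, and the proof examines each
object only where that number requires it: the densities against $\psi$, the
operator at $c$, and the sampling noise along $v$. It consequently bypasses
some intermediate statements of \citet{am} that have other uses.
Lemma~\ref{lem:drift} gives no confidence ball for $v$, and \eqref{eq:epsM} is
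not a bound on $\norm{\Mhat-M}_{\mathrm{op}}$. The radius \eqref{eq:epsM} also
needs independent columns and a fixed $c$. Without these conditions one uses
the original radius, which is recovered in Remark~\ref{rem:dependent}.

The scope of the certificate is unchanged. It concerns the unnormalized drift,
the residual radii must be supplied from outside, and the design and the choice
of radius must be fixed before the held-out data are drawn. The results of
\citet{am} on random probes and large bandwidths are separate from the main
theorem, and we have not treated them.

\appendix

\section{Deferred Proof for the Operator Radius}\label{app:operator}

We use the inequality of \citet{mcdiarmid}. If $F$ is a function of independent
variables, and changing the $k$th variable changes $F$ by at most $d_k$, then
$\PP\{F>\E F+x\}\le\exp(-2x^2/\sum_kd_k^2)$ for $x>0$.

\begin{proof}[Proof of Proposition~\ref{prop:operator}]
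The case $\kappa=0$ is trivial. Otherwise let
\[
  F:=\norm{(\Mhat-M)w}
   =\Big\lVert\sum_{\alpha,t}\frac{w_\alpha}{s_\alpha}
     (W_{\alpha t}-\E W_{\alpha t})\Big\rVert.
\]
The summands are independent and centered, so
$(\E F)^2\le\E F^2\le\kappa^2$. Changing $W_{\alpha t}$ changes $F$ by at most
$2\abs{w_\alpha}B_\alpha/s_\alpha$, and the squares of these numbers sum to
$4\kappa^2$. Take $x=\kappa\sqrt{2\log(1/\delta)}$ in McDiarmid's inequality.
For $w=c$ we have $\kappa\le\norm c\max_\alpha B_\alpha/\sqrt{s_\alpha}$, which
gives \eqref{eq:epsM}.
\end{proof}

\begin{remark}[Dependent columns or data-dependent coefficients]
\label{rem:dependent}
When $w$ is a coordinate vector, the proof uses independence only within one
column. Apply it to each of the $r$ coordinate vectors at level $\delta/r$. By
a union bound and Cauchy--Schwarz, with probability at least $1-\delta$,
\[
  \norm{(\Mhat-M)c}\le\big(1+\sqrt{2\log(r/\delta)}\big)
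  \Big(\sum_\alpha\frac{B_\alpha^2}{s_\alpha}\Big)^{1/2}\norm c
  \qquad\text{for all }c\in\R^r.
\]
This is the radius, and the argument, of \citet[Proposition~5.5]{am}.
\end{remark}

\end{document}
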